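# Computational thresholds and a partition refinement algorithm for uniform group sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many Gaussian measurements an efficient algorithm needs to recover every vector with $k$ nonzero groups among $J$ groups of length $d$. For long groups, $\ell_{2,0}$ minimization needs about $2kd$ measurements, while the guarantee for its convex relaxation asks for about $4kd$. We determine a threshold between these values, which is a step function of $\log d/\log k$ with explicit steps $\gamma_1,\gamma_2,\ldots=4,3,9/4,2,16/9,\ldots$. Firstly, for $J\ge k^2$ and $d\le k^{q-\delta}$, we show that below $\gamma_qkd$ measurements, low-degree polynomials cannot even detect a suitably chosen signal. Secondly, for $d\ge Ck^{q-1}\log J$, we give a deterministic polynomial-time algorithm that approximately lists all group sparse solutions from $(\gamma_q+\varepsilon)kd$ measurements. Finally, we obtain stable recovery of all signals from $(\max\{\gamma_q,2\}+\varepsilon)kd$ measurements.

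**Keywords** Group sparse optimization; uniform recovery; computational threshold; low-degree polynomial; partition refinement

**MSC(2010)** 90C26 · 94A12 · 68Q17

## 1 Introduction

Wu, Peng and Zhang [20] studied partial sparse and partial group sparse optimization, whose basic instance is

$$\min_{x,y}\ \tfrac12\|Ax+By-c\|^2+\lambda_1\|x\|_0+\lambda_2\|y\|_{2,0}.\tag{1.1}$$

Continuing [5,16], they gave conditions under which a Capped-$\ell_1$ relaxation keeps the global minimizers, and an algorithm that converges to a critical point. Their experiments recover the true signal from Gaussian matrices. The purpose of such relaxations is to obtain the recovery power of $\ell_0$ minimization at a tractable cost. We ask how much of that power can be obtained.

If the columns of $A$ are cut into groups, as in the comparisons of [20], then $(x,y)$ has at most $\|x\|_0+\|y\|_{2,0}$ nonzero groups. We therefore consider the problem

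$$\text{recover } y \text{ from } c=By+e,\qquad \|y\|_{2,0}\le k,\tag{1.2}$$

where $B=[B_1,\dots,B_J]$, $B_j\in\mathbb R^{p\times d}$, has independent $N(0,1/p)$ entries. Recovery is *uniform*: one draw of $B$ must serve all $y$ and $e$, including those that depend on $B$. For $J\ge2k$ this is impossible if $p<2kd$.

The closest earlier results concern convex relaxation. The references [17,18] analyzed $\ell_{2,1}$ minimization, and for long groups their uniform guarantee requires $p\approx4kd(1-k/J)$. For a signal independent of $B$, about $2kd$ measurements suffice for the convex program [6], and the reference [9] approaches $kd$ by message passing. These last two results are not uniform. The reference [7] separates the uniform and nonuniform models for a different task, recovery in the $\ell_\infty$ norm.

Define

$$\gamma_q=\Big(\frac{q+3}{q+1}\Big)^2\quad(q\text{ odd}),\qquad \gamma_q=\frac{q+4}{q}\quad(q\text{ even}).$$

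Let $J=k^a$ with $a\ge2$, and $d=k^b$ with $b>0$ not an integer. Theorems 3.4, 5.4 and 5.5 locate the threshold for $p/(kd)$ at $\gamma_{\lceil b\rceil}$ for listing the solutions of (1.2), and at $\max\{\gamma_{\lceil b\rceil},2\}$ for unique recovery:

| Group length $d=k^b$ | $0<b<1$ | $1<b<2$ | $2<b<3$ | $b>3$ |
|---|---|---|---|---|
| Threshold for unique recovery | $4$ | $3$ | $9/4$ | $2$ |

The algorithmic half is unconditional. The lower bound is a theorem about low-degree polynomials. This is a standard form of evidence for hardness [14], with known limitations [12], and it does not exclude all polynomial-time algorithms. In this sense, no tractable relaxation improves on $\ell_{2,1}$ when $b<1$, and the full power of $\ell_{2,0}$ becomes available exactly at the exponent $b=3$.

Several tools are borrowed. Hiding a signal by matching moments, or by quiet planting, appears in [8,4]. Our algorithm uses weak regularity [11], applied to decoding in [13], together with exhaustive sampling [3] and colouring [1]. Its analysis uses free Wick products [2] and strong asymptotic freeness [10]. The main new ingredient is the family of weights (4.1), which preserves the constant $\gamma_q$ after partial information about the support has been found.

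Section 2 collects the tools, and Section 3 proves the lower bound. Section 4 gives a recovery certificate. Section 5 presents and analyzes the algorithm, and Section 6 concludes.

## 2 Notations and preliminaries

**Notations:** We call $y$ *$k$-sparse* if $\|y\|_{2,0}\le k$. Put $K=p/d$ and $Q_j=B_jB_j^\top-I/K$. Throughout, $J\ge2$ and $K/k$ lies between $1$ and a constant. For $T\subset[J]$, $B_T$ and $y_T$ are the restrictions to the groups in $T$, and $X_T=B_TB_T^\top$. The sum of the $r$ largest absolute entries of $\psi$ is $\|\psi\|_{(r)}$. "With high probability" means with probability at least $1-Ce^{-p/C}$ whenever $d\ge C\log J$, where $C$ depends only on the fixed parameters.

The Gaussian singular value bounds [19] and a union bound give the following lemma.

**Lemma 2.1** *Fix $M\ge1$ and $\delta\in(0,1)$. With high probability, for all $|T|\le Mk$ and all $z$,*

$$\big|\|B_Tz\|-\|z\|\big|\le\big(\sqrt{|T|/K}+\delta\big)\|z\|,\qquad \Big\|\sum_{j\in T}Q_j\Big\|\le C\big(1+\sqrt{|T|/K}\big),$$

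*where $C$ is absolute.*

Splitting by signs, we get

$$\|(\langle v,Q_jv'\rangle)_j\|_{(rk)}\le C\sqrt r\,\|v\|\|v'\|\qquad(1\le r\le M).\tag{2.1}$$

By convexity, $\sum f_jQ_j$ and $\sum|f_j|B_jB_j^\top$ have bounded norm whenever $\|f\|_\infty\le1$ and $\|f\|_1=O(k)$.

**Lemma 2.2** *Fix $q$ and let $d\ge C\log J$. Let $\mathcal I\subset[J]$, and let $Z$ have $p$ rows, at most $2J^q$ columns, and be independent of $B_{\mathcal I}$. With probability at least $1-e^{-a^2p/2}$, we can write $B_j=G_j+\Delta_j$ for $j\in\mathcal I$, where $\sum_j\|\Delta_j\|_F^2\le a^2$ and*

$$\|G_j^\top Z\|\le\frac{3}{\sqrt K}\Big(\|Z\|+\frac{\|Z\|_F}{\sqrt d}\Big),\qquad |z^\top(G_jG_j^\top-I/K)z'|\le\frac CK\sqrt{\frac{\log J}{d}}\,\|z\|\|z'\|$$

*for all columns $z,z'$ of $Z$.*

*Proof* By Chevet's inequality, Gaussian concentration and Bernstein's inequality, the matrices $G$ satisfying both bounds form a set of Gaussian measure at least $1/2$. Apply the Gaussian isoperimetric inequality to this set. □

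Let $\ell_\alpha$ be the creation operators on a full Fock space, so that $\ell_\alpha^*\ell_{\alpha'}=\delta_{\alpha\alpha'}$. For $\rho_\alpha>0$ put

$$\tilde X_\alpha=(\ell_\alpha+\sqrt{\rho_\alpha})(\ell_\alpha+\sqrt{\rho_\alpha})^*.$$

In the vacuum state these operators are free, and $\tilde X_\alpha$ has the Marchenko–Pastur law $\mu_{\rho_\alpha}$ of mean $\rho_\alpha$ [15].

**Lemma 2.3** *Fix $M$ and $\delta>0$. With high probability, the following holds for all disjoint nonempty sets $T_1,\dots,T_r$ with $r\le M$ and $|T_\alpha|\le Mk$, and all noncommutative polynomials $F$ with degree and coefficients bounded by $M$. With $\rho_\alpha=|T_\alpha|/K$,*

$$\|F(X_{T_1},\dots,X_{T_r})\|\le\|F(\tilde X_1,\dots,\tilde X_r)\|+\delta.$$

*Proof* We use the following result [10, Section 4.2]. Take a fixed self-adjoint polynomial in a GOE matrix and deterministic matrices of bounded norm. Almost surely, for large dimension, its spectrum lies within $\delta$ of the spectrum obtained by replacing the GOE matrix with a free semicircular element.

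Realize the $B_{T_\alpha}$ as rescaled off-diagonal blocks of one GOE matrix, cut out by coordinate projections. The free counterparts of the $X_{T_\alpha}$ are then free Marchenko–Pastur elements for a faithful trace [15]. Apply the result to $F^*F$ along arbitrary sequences of block sizes. It shows that, for large $p$ and uniformly in the sizes, the median of $\|F(X)\|$ is at most $\|F(\tilde X)\|+\delta/3$.

This norm is Lipschitz in $B$ on the set where the $\|B_{T_\alpha}\|$ are bounded. Hence it exceeds its median by $\delta/3$ with probability at most $Ce^{-p/C}$. Take a union bound over the $e^{O(k\log J)}$ families of sets and a finite net of coefficients. □

Applying the lemma to a constant minus $F$ shows that polynomial operator inequalities also transfer, with error $\delta$.

For complex weights with $\sum\rho_\alpha|u_\alpha|^2<1$, define

$$\Lambda=\sum u_\alpha\sqrt{\rho_\alpha}\,\ell_\alpha,\qquad \Lambda'=\sum u_\alpha\sqrt{\rho_\alpha}\,\ell_\alpha^*,\qquad \Gamma=\sum u_\alpha\ell_\alpha\ell_\alpha^*,$$

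$$\mathcal W(u)=(1+\Lambda)^{-1}(1-\Gamma)(1+\Lambda')^{-1}.$$

The inverses exist because $\|\Lambda\|^2=\|\Lambda'\|^2=\sum\rho_\alpha|u_\alpha|^2$.

**Lemma 2.4** *If $u_\alpha=1$, then $\tilde X_\alpha\mathcal W(u)=0$. If no $u_\alpha$ equals $1$, then*

$$\mathcal W(u)^{-1}=1-\sum\rho_\alpha u_\alpha+\sum\frac{u_\alpha}{1-u_\alpha}\tilde X_\alpha.\tag{2.2}$$

*Proof* We have $\ell_\alpha^*(1+\Lambda)=\ell_\alpha^*+u_\alpha\sqrt{\rho_\alpha}$ and $\ell_\alpha^*(1-\Gamma)=(1-u_\alpha)\ell_\alpha^*$, which gives the first claim. For the second, expand $(1+\Lambda')(1-\Gamma)^{-1}(1+\Lambda)$, using $(1-\Gamma)^{-1}=1+\sum\frac{u_\alpha}{1-u_\alpha}\ell_\alpha\ell_\alpha^*$ and $\Lambda'\Lambda=\sum\rho_\alpha u_\alpha^2$. □

For $s\in(0,1)$ put $\sigma=\sqrt s$, $\lambda_\pm=(1\pm\sigma)^2$ and

$$\beta(\theta)=\frac{1-s\theta^2}{1-\theta}=\sum_{n\ge0}\beta_n(\sigma\theta)^n.$$

The law $\mu_s$ consists of an atom at $0$ and a density on $[\lambda_-,\lambda_+]$. The next lemma is the source of the constants $\gamma_q$.

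**Lemma 2.5** (i) *If $s>1/\gamma_q$, the vector of the first $q$ moments of $\mu_s$ is interior to the convex hull of $\{(\lambda,\dots,\lambda^q):\lambda\in[\lambda_-,\lambda_+]\}$.*

(ii) *If $s<1/\gamma_q$, there is a nonnegative cosine polynomial $F_0+2\sum_{n=1}^qF_n\cos n\phi$ with $\sum_{n=0}^qF_n\beta_n<0$.*

*Proof* We determine when $\int F\,d\mu_s>0$ for every nonzero polynomial $F$ of degree at most $q$ that is nonnegative on $[\lambda_-,\lambda_+]$. Let $\ell$ be the shift on the basis $e_0,e_1,\dots$. Then $\mu_s$ is the spectral measure at $e_0$ of $\tilde X=1+s+\sigma(\ell+\ell^*)-e_0e_0^*$. By the Markov–Lukács theorem, the question is whether the following operator is positive definite on $\mathrm{span}(e_0,\dots,e_{j-1})$.

For $q=2j-1$ the operator is $\tilde X-\lambda_-=\sigma(2+\ell+\ell^*)-e_0e_0^*$. Its Schur complement at $e_0$ is $\sigma(j+1)/j-1$.

For $q=2j$ the operator is

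$$(\tilde X-\lambda_-)(\lambda_+-\tilde X)=s(2-\ell^2-\ell^{*2})-(1-s)e_0e_0^*+\sigma(e_0e_1^*+e_1e_0^*).$$

With $a=\lceil j/2\rceil$ and $b=\lfloor j/2\rfloor$, its Schur complement at $e_0$ is $s\frac{2a+1}{a}-\frac{2b+1}{b+1}$.

In both cases the eliminated block is positive definite, and the complement has the sign of $s-1/\gamma_q$. Part (i) follows by separation.

For (ii), take $F\ge0$ on $[\lambda_-,\lambda_+]$ with $\int F\,d\mu_s<0$, and substitute $\lambda=1+s-2\sigma\cos\phi$. The vacuum expectation of $\mathcal W$ is $1$. So (2.2) with the single weight $\theta$ gives, for small $\theta$,

$$\int\frac{1-s\theta^2}{1-2\sigma\theta\cos\phi+s\theta^2}\,d\mu_s=\beta(\theta).$$

Thus $\beta_n=2\int\cos n\phi\,d\mu_s$ for $n\ge1$, with $\cos n\phi$ read as a polynomial in $\lambda$. Hence $\sum F_n\beta_n=\int F\,d\mu_s<0$. □

## 3 Low-degree lower bound for problem (1.2)

In this section $q$ is fixed, $k\to\infty$ and $kd/p\to s\in(1/\gamma_q,1)$. Under the null law $\mathbb Q$, the vector $c$ is uniform on the unit sphere and independent of $B$.

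**Definition 3.1** *[planted law $\mathbb P$]* Fix a large integer $r$. Draw $B$ and a uniform $k$-set $S$, and put $X=X_S$. Let $V_0=\ker X$. Split the other eigenvectors, in order of eigenvalue, into $r$ nearly equal batches spanning $V_1,\dots,V_r$. Draw independent uniform unit vectors $v_b\in V_b$, and put

$$\bar t_b=\dim V_b/p,\qquad m_b=(v_b^\top X^av_b)_{a=1}^q,\qquad c(t)=\sum_{b=0}^r\sqrt{t_b}\,v_b.$$

Let $t^*$ be the probability vector of least norm with $t_0^*=0$ and $\sum t_b^*m_b=\sum\bar t_bm_b$. If there is none, let $t^*=\bar t$. Set $c=c(t^*)$.

The matrix $B$ is exactly Gaussian under $\mathbb P$. By the Marchenko–Pastur theorem and the convergence of the extreme eigenvalues, the batches asymptotically fill $r$ quantile intervals of $[\lambda_-,\lambda_+]$. The lengths of these intervals tend to $0$ as $r\to\infty$. So the convex hull of $m_1,\dots,m_r$ approximates the convex hull in Lemma 2.5(i), and $\sum\bar t_bm_b$ approximates the moment vector of $\mu_s$. For large fixed $r$, it follows that $t_0^*=0$ with probability $1-o(1)$. In that case $c=By$ for a $k$-sparse $y$.

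By rotation invariance, $c$ is uniform and independent of $S$. Given $S$ and $c$, let $\Phi_j^S$ be the element of the $j$-th Hermite chaos in $B_S$ that represents $f\mapsto\mathbb E_{\mathbb P}[f\mid S,c]$ on that chaos. It is invariant under $B_S\mapsto B_SO$ and under $(B_S,c)\mapsto(OB_S,Oc)$ for orthogonal $O$. In particular, it vanishes for odd $j$. Norms and inner products of these functions are taken in $L^2(\mathbb Q)$.

**Lemma 3.2** *For $i\ge1$, $\|\Phi_{2i}^S\|^2\le C^ip^{i/(q+1)}$.*

*Proof* By the first fundamental theorem for the orthogonal group, $\Phi_{2i}^S$ is a polynomial in the quantities $\operatorname{tr}X^a$ and $c^\top X^ac$. Its weighted degree is at most $i$, where both quantities have weight $a$.

Condition on $B$ and the $v_b$. Each $c(t)^\top X^ac(t)$ is linear in $t$, so $F(t)=\Phi_{2i}^S(B,c(t))$ is a polynomial of degree at most $i$. On the line through $\bar t$ and $t^*$, the quantities with $a\le q$ are constant. Hence $F$ has degree at most $i/(q+1)$ on this line.

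Let $\mathcal B$ be the ball of radius $p^{-1/2}$ about $\bar t$ in the simplex. Chebyshev's extrapolation inequality gives

$$|F(t^*)|\le(4\sqrt p)^{i/(q+1)}\sup_{\mathcal B}|F|.$$

As the dimension $r$ is fixed, Nikolskii's inequality bounds the supremum by $C^i$ times the root mean square of $F$ on $\mathcal B$.

Under $\mathbb Q$ we have $c=c(t)$, where $t$ is Dirichlet with parameters $\dim V_b/2$, independently of $B$ and the $v_b$. By Stirling's formula, its density is at least $p^{r/2}/C$ on $\mathcal B$. Averaging over $B$ and the $v_b$, we obtain

$$\|\Phi_{2i}^S\|^2=\mathbb E_{\mathbb P}[\Phi_{2i}^S\mid S]\le C^ip^{i/(2q+2)}\|\Phi_{2i}^S\|.\qquad\square$$

**Lemma 3.3** *If $|S\cap S'|=\rho k$, then $\langle\Phi_{2i}^S,\Phi_{2i}^{S'}\rangle\le(16i)^{2i}\rho^i\|\Phi_{2i}^S\|^2$.*

*Proof* Put $n=kd$ and $j=2i$. We may assume $0<\rho\le1/4$. The inner product is the squared norm of $\mathbb E_{\mathbb Q}[\Phi_j^S\mid B_{S\cap S'},c]$. On Hermite coefficient tensors, this conditional expectation acts by $\Pi^{\otimes j}$, where $\Pi$ is a coordinate projection of rank $\rho n$ on the column indices. By invariance we may take $\Pi$ uniformly random of that rank. So it suffices to bound $\|\mathbb E\Pi^{\otimes j}\|$.

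Let $\Pi$ project onto the range of a standard Gaussian $n\times\rho n$ matrix $G$. Its least singular value is independent of $\Pi$ and has mean at least $\sqrt n/2$. Therefore

$$(n/4)^j\,\mathbb E\Pi^{\otimes j}\preceq\mathbb E(GG^\top)^{\otimes j}.$$

Wick's formula expands the right side over at most $(2j)^j$ pairings. Suppose a pairing has $b\le j/2$ pairs that join two left factors $G$. It leaves at most $j-b$ free column indices, and its operator on the row indices has norm $n^b$. Its contribution is thus at most $(\rho n)^{j-b}n^b\le n^j\rho^{j/2}$. □

**Theorem 3.4** *Let $k\to\infty$, $p/(kd)\to\kappa\in(1,\gamma_q)$, $J\ge k^2$ and $D^{3(q+1)}d=o(k^q)$. Under $\mathbb P$, the matrix $B$ is Gaussian and $c=By$ for a $k$-sparse $y$ with probability $1-o(1)$. Nevertheless,*

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}$$

*uniformly over all $f(B,c)\in L^2(\mathbb Q)$ that are polynomials of degree at most $D$ in $B$.*

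*Proof* We have $\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f=\langle f-\mathbb E_{\mathbb Q}f,\Phi\rangle$, where $\Phi=\sum_{1\le i\le D/2}\mathbb E_S\Phi_{2i}^S$. For independent $S,S'$, the factorial moments of $|S\cap S'|$ are at most $1$, since $J\ge k^2$. Hence $\mathbb E|S\cap S'|^i\le i^i$. Lemmas 3.2 and 3.3 give

$$\|\Phi\|^2\le\sum_{1\le i\le D/2}\Big(\frac{Ci^3p^{1/(q+1)}}{k}\Big)^i=o(1).\qquad\square$$

**Remark 3.5** If $d\le k^{q-\delta}$, then $D$ may be a positive power of $k$. If also $d/\log J\to\infty$, a union bound shows that under $\mathbb Q$, with probability $1-o(1)$, every $k$-sparse $y$ has $\|c-By\|$ bounded away from zero. So any method that approximately solves (1.2) distinguishes $\mathbb P$ from $\mathbb Q$.

## 4 A recovery certificate for problem (1.2)

From now on, fix $q\ge1$ and $\varepsilon\in(0,1)$, and assume $(\gamma_q+\varepsilon)k\le K\le k/\varepsilon$. Put $s=1/(\gamma_q+\varepsilon/2)$. In this section, $C$ depends only on $q$ and $\varepsilon$.

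Let $|S|\le k$, and let $\mathcal T$ be a family of subsets of $[J]$ with union $U$. Membership in these sets partitions $U$ into *classes*. Let $E$ be a union of members of $\mathcal T$. Define $w_j$ as the density of $S$ in the class of $j$, with $w_j=0$ outside $U$. Put

$$\pi_j=\begin{cases}1,&j\in E,\\ \min\{1,w_j/s\},&j\notin E,\end{cases}\qquad \xi_j=(1-\pi_j)(1_S(j)-w_j).$$

For a set $H\subset[J]$, define

$$u_j(\theta)=\pi_j+1_{j\notin H}\,\frac{\theta\,\xi_j}{1-s\pi_j\theta}.\tag{4.1}$$

**Lemma 4.1** *We have $u_j(1)=1$ on $(S\setminus H)\cup E$. For nonreal $\theta$ with $|\theta|=1/\sigma$:*

(i) *$\operatorname{Re}\dfrac{u_j}{(1-u_j)\beta}\ge0$ whenever $\pi_j<1$;*

(ii) *both $\sum|u_j|^2$ and $2\sum\operatorname{Re}(u_j/\beta)$ are at most $k/s+C_1(|E|+|H|)$, where $C_1\ge1$ depends only on $s$.*

*Proof* On the circle, $\theta/(1-s\theta^2)$ is imaginary and $\operatorname{Re}\frac1{1-s\theta^2}=\frac12$. It follows that $\operatorname{Re}(1/\beta)=1/2$ and $\operatorname{Re}(\theta/\beta)=1/(2s)$.

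Let $\pi_j<1$, so that $w_j=s\pi_j$, and put $o_j=\pi_j/(1-\pi_j)$. Direct calculation gives

$$\frac{u_j}{1-u_j}=\begin{cases}o_j,&j\in H,\\ o_j(1-s\theta),&j\notin S\cup H,\\ \dfrac{o_j(1-s\theta)+\theta}{1-\theta},&j\in S\setminus H.\end{cases}$$

After division by $\beta$, the real parts are $o_j/2$, $0$ and $o_j/2$. This proves (i). The claim about $u_j(1)$ is immediate from (4.1).

For (ii), first take $H=\emptyset$. On each class the mean of $u_j$ is $\pi$. If $\pi<1$, the mean of $|u_j|^2$ is

$$\pi^2+\pi(1-\pi)\frac{(1-s\pi)(1-\pi)}{|1-s\pi\theta|^2}\le\pi,$$

because $(1-\sigma\pi)^2-(1-s\pi)(1-\pi)=\pi(1-\sigma)^2\ge0$. Thus a class outside $E$ contributes to each sum at most $1/s$ times its number of elements of $S$. Outside $U$ we have $u_j=\theta1_S(j)$, and the same bound holds. The set $E$ contributes $|E|$.

Each element of $H$ changes either sum by a bounded amount. For the second sum, use $|\operatorname{Im}u_j|\le C|\operatorname{Im}\theta|$ and $|1/\beta|\le C/|\operatorname{Im}\theta|$. □

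Fix $\tau=\tau(q,\varepsilon)>0$ so small that

$$\frac{k}{s(1-\tau)}+C_1\tau k\le(1-\tau)K,\tag{4.2}$$

and put $V=\{j:\pi_j\ge1-\tau\}$.

If $|E|\le\tau k$ and $k\ge L$, we can split $[J]$ into intervals $I_1,\dots,I_L$, called *colours*, with $\sum_{j\in I_t}(\pi_j+1_S(j))\le Ck/L$. Define

$$Y_t(\theta)=\sum_{j\in I_t}u_j(\theta)Q_j,\qquad W(\theta)=\sum_{n=0}^N(-1)^n\sum_{t_1,\dots,t_n\text{ distinct}}Y_{t_1}(\theta)\cdots Y_{t_n}(\theta),$$

and write $g(\theta)=c^\top W(\theta)c=\sum_ig_i\theta^i$.

**Theorem 4.2** *For every $\delta_0\in(0,1)$ there are $N$ and $L$ with the following property. For any fixed bounds on $|\mathcal T|$ and $|U|/k$, with high probability, all choices of the above data with $k\ge L$ satisfy this implication. If $y$ is supported in $S$ and*

$$|E|+|H|\le\tau k,\quad\|c\|\le2,\quad\|c-By\|\le2\delta_0,\quad\|y_{H\setminus E}\|\le\delta_0,\quad\max_{1\le i\le q}|g_i|\le\delta_0,$$

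*then $\|B_V^\dagger c-y\|\le C\sqrt{\delta_0}$, where $B_V^\dagger c$ is extended by zeros.*

*Proof* *Step 1: the free model.* Split $U\cup S$ into atoms $T_\alpha$ according to colour, class, and membership in $S$ and $H$. By Lemma 4.1, (4.2) and the maximum principle, $\|\Lambda\|^2\le1-\tau$ for $|\theta|\le1/\sigma$. Hence $\|\mathcal W\|\le C$.

In the free model, $Y_t=\Lambda_t+\Gamma_t+\Lambda_t'$, where the subscript restricts the sums to colour $t$. For $t\ne t'$ we have $(\Gamma_t+\Lambda_t')(\Lambda_{t'}+\Gamma_{t'})=0$. A product over distinct colours is therefore the sum of its terms of the forms $\Lambda\cdots\Lambda\Lambda'\cdots\Lambda'$ and $\Lambda\cdots\Lambda\Gamma\Lambda'\cdots\Lambda'$. Summing these forms over all colour sequences and all $n$, with sign $(-1)^n$, gives $\mathcal W$. The terms with $n>N$ have total norm at most $\delta_0/2$ for large $N$.

It remains to bound the sequences with a repeated colour. The products $\Lambda_{t_1}\cdots\Lambda_{t_a}$ are multiples of isometries with orthogonal ranges. So a sum of terms of one form without $\Gamma$ has norm at most $(\sum\prod_i\|\Lambda_{t_i}\|^2)^{1/2}$. With a factor $\Gamma_t$, the same estimate holds up to a constant, with a maximum over $t$, since the $\Gamma_t$ have orthogonal supports. Now $\sum\|\Lambda_t\|^2\le1$ and $\max\|\Lambda_t\|^2\le C/L$. Hence repeated colours contribute at most $CN^3/\sqrt L$. For large $L$, the free version of $W(\theta)$ is within $\delta_0$ of $\mathcal W(u(\theta))$.

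*Step 2: three estimates.* Weights $\pi_j=1$ are treated as limits of constant weights below $1$. By (2.2), Lemma 4.1 and (4.2), $\operatorname{Re}(\mathcal W^{-1}/\beta)\succeq0$ on the circle. Hence $\operatorname{Re}(\beta\mathcal W)\succeq0$, and Lemma 2.3 gives

$$\operatorname{Re}(\beta g)\ge-C\delta_0\qquad(|\theta|=1/\sigma).\tag{4.3}$$

Let $S'=\{j\in S:u_j(1)=1\}$. By the hypotheses and Lemma 2.1, $\|c-X_{S'}z\|\le C\delta_0$ for some $z$ with $\|z\|\le C$. Lemmas 2.3 and 2.4 give $\|X_{S'}W(1)\|\le C\delta_0$ and $\|W(1)\|\le C$. Therefore

$$|g(1)|\le C\delta_0.\tag{4.4}$$

Every class in $V\setminus E$ has density at least $s(1-\tau)$, so (4.2) gives $|V\cup S|\le(1-\tau)K$. Let $\tilde X_V$ be the sum of the $\tilde X_\alpha$ over the atoms in $V$. By (2.2), $\mathcal W(\pi)^{-1}$ is positive, and its quadratic form is at most $1+4/\tau$ on unit vectors of $\ker\tilde X_V$. By Cauchy–Schwarz, the projection onto this kernel is at most $C\mathcal W(\pi)$.

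The nonzero spectra of $X_V$ and $\tilde X_V$ lie in a fixed compact subinterval of $(0,\infty)$. So one polynomial approximates both kernel projections within $\delta_0$. Lemma 2.3 now yields

$$\operatorname{dist}(c,\operatorname{range}B_V)^2\le Cg(0)+C\delta_0.\tag{4.5}$$

*Step 3: conclusion.* The function $\beta(\theta)(g(\theta)-g(1))=\sum h_n(\sigma\theta)^n$ is analytic on the closed disc $|\theta|\le1/\sigma$. By (4.3) and (4.4), its real part on the circle is at least $-C\delta_0$. By (4.4) and the hypothesis on the $g_i$, we have $|h_n-\beta_ng(0)|\le C\delta_0$ for $n\le q$. Integrating against the polynomial of Lemma 2.5(ii) gives

$$-C\delta_0\le\sum_{n=0}^qF_nh_n\le g(0)\sum_{n=0}^qF_n\beta_n+C\delta_0.$$

The last sum is a negative constant, so $g(0)\le C\delta_0$. By (4.5), $\|B(B_V^\dagger c-y)\|\le C\sqrt{\delta_0}$. Lemma 2.1 applied to $V\cup S$ gives the claim. □

## 5 Partition refinement algorithm for problem (1.2)

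### 5.1 Scheme of the algorithm

A *state* consists of a family $\mathcal T$, a union $E$ of some of its members, and a guess of the number of elements of $S$ in each class. It determines $w$, $\pi$ and $V$ as in Section 4. For a state and an integer $R$, we use three notions.

- A *probe* is obtained from $c$ by applying at most $N$ matrices, each equal to some $Q_j$ or to $\sum_{j\in\mathcal I}\pi_jQ_j$ for an interval $\mathcal I$.
- A *score* is a vector $(\sum_i\pm\langle v_i,Q_jv_i'\rangle)_{j\in[J]}$ formed from at most $R$ pairs of probes.
- A *candidate* is the index set of the $r\le Rk$ largest entries of a score within an interval, with ties broken by index.

**Algorithm 1**

- **Initialize:** Take $\delta_0,N,L,R$. If $c=0$, output $0$. If $k<L$, output the least squares solutions on all supports of size $k$. Otherwise scale $c$ to unit norm, round it to the grid $\delta_0p^{-1/2}\mathbb Z^p$, and start from the empty state.
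- **Step 1.** Form all children of each current state: append at most $R$ candidates to $\mathcal T$, optionally add one of them to $E$, and guess the new counts.
- **Step 2.** Repeat Step 1 to depth $R$.
- **Output:** The vector $0$ and, for every state visited, $B_V^\dagger c$ with the scaling undone.

For fixed parameters there are $J^{O(1)}$ states. So the algorithm uses $(Jp)^{O(1)}$ real arithmetic operations.

### 5.2 Recovery analysis

Let $k\ge L$, and let $y$ be $k$-sparse with support $S$. For now assume $\|c-By\|\le2\delta_0$ after scaling and rounding. For small $\delta_0$, $\|y\|$ then lies between two constants depending only on $q$ and $\varepsilon$.

The constants are chosen in the order

$$\delta_0;\quad N,L;\quad m=L(L(q+1)+1)^N;\quad\delta'=\frac{\delta_0^2}{qm};\quad\delta;\quad\delta'';\quad R.$$

Finally, $d/(k^{q-1}\log J)$ is taken sufficiently large. Below, $O(\cdot)$ depends only on $q,\varepsilon,\delta_0$.

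Call a state *true* if its counts are correct. In a true state, $w$ is the orthogonal projection of $1_S$ onto the span of the class indicators. Hence $\|w\|^2\le k$, and a true child satisfies $\|w'-w\|^2=\|w'\|^2-\|w\|^2$.

Starting from the empty state, move to a true child as long as one of the following is possible:

- increase $\|w\|^2$ by at least $\delta''k$;
- add to $E$ a candidate $T$ with $|T|\le\delta k$ and $\|y_{T\setminus E}\|^2\ge\delta'$.

The first move leaves $E$ unchanged. The process stops after at most $1/\delta''+O(1/\delta')\le R$ moves. Fix the final state, which we call *stable*. It has $|E|=O(\delta k/\delta')\le\tau k/2$ for small $\delta$. Fix colours for it as in Section 4.

A *letter* of colour $t$ and order $i\in\{0,\dots,q\}$ is the coefficient of $\theta^i$ in $Y_t(\theta)$. For $i=0$ it is $\sum_{j\in I_t}\pi_jQ_j$. For $i\ge1$ it is

$$\sum_{j\in I_t\setminus H}f_jQ_j,\qquad f_j=(s\pi_j)^{i-1}\xi_j,\qquad\|f\|_\infty\le1,\quad\|f\|_1\le2k.$$

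A *word* $\omega$ is a sequence of at most $N$ letters with distinct colours. Its *depth* is its number of letters of positive order. Let $v_\omega^H$ be the result of applying the word to $c$. Letters have norm $O(1)$, and there are at most $m$ pairs consisting of a word and a colour.

A *sample* of $\omega$ is the following random vector $\tilde v$. In each letter of positive order, restrict $f$ to some subset of its colour. Then replace that letter by $\|f\|_1\operatorname{sgn}(f_j)Q_j$, where $j$ is drawn independently with probability $|f_j|/\|f\|_1$. A zero letter stays zero. Every value of $\tilde v$ is a signed probe times one common factor, and $\|\mathbb E\tilde v\|=O(1)$.

Let $Z$ have as columns the values of $\tilde v$ multiplied by the square roots of their probabilities. Since $\|f\|_1\sum|f_j|\|Q_jv\|^2=O(k)\|v\|^2$, a sample of depth $h$ satisfies

$$\|Z\|_F^2=\mathbb E\|\tilde v\|^2=O(k^h).\tag{5.1}$$

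There are $e^{O(p)}$ rounded vectors $c$. The other data that define a pair of samples are $S$, $\mathcal T$, $E$, the colours, the words and subsets of $U\cup S$. These have at most $e^p$ possible values when $d/\log J$ is large. Given all these data, a sample depends only on the blocks in its own colours. So, with high probability and for some $a=O(1)$, Lemma 2.2 applies simultaneously to $[Z,Z']$ for every pair of samples and every colour $I_t$ absent from both. We work on this event.

**Lemma 5.1** *Fix $M$ and $\eta>0$. Let two samples have total depth at most $q-1$, avoid the colour $t$, and satisfy $\|Z\|,\|Z'\|\le M$. Put $\psi_j=\langle\mathbb E\tilde v,Q_j\mathbb E\tilde v'\rangle$ for $j\in I_t$. If $R$ and $d/(k^{q-1}\log J)$ are large enough, then some nonnegative multiple $\hat\psi$ of a score satisfies $\|\hat\psi-\psi\|_{(k)}\le\eta$ on $I_t$.*

*Proof* Let $\hat\psi_j$ be the average of $\langle\tilde v,Q_j\tilde v'\rangle$ over $R$ pairs, with all samples drawn independently. Using Lemma 2.2, write $Q_j=(G_jG_j^\top-I/K)+\Theta_j$. By (5.1), the first part contributes $O(\sqrt{k^{q-1}\log J/d})$ to $\mathbb E\|\hat\psi-\psi\|_{(k)}$.

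For the second part, put $d_j=\|\Delta_j\|_F$. By (5.1) we have $\|Z\|_F^2+\|Z'\|_F^2=O(d)$. Hence

$$\big(\mathbb E\langle\tilde v,\Theta_j\tilde v'\rangle^2\big)^{1/2}=\|Z^\top\Theta_jZ'\|_F\le C_M\big(d_j/\sqrt k+d_j^2\big).$$

The sampling error in coordinate $j$ is therefore $C_M(d_j/\sqrt k+d_j^2)\epsilon_j$ with $\mathbb E\epsilon_j^2\le1/R$. The norm $\|\cdot\|_{(k)}$ of this error is at most

$$C_M\Big[\Big(\sum d_j^2\epsilon_j^2\Big)^{1/2}+\sum d_j^2|\epsilon_j|\Big],$$

whose mean is at most $C_M(a+a^2)/\sqrt R$. Some outcome thus has total error at most $\eta$. □

Put $h_0=\lfloor(q-1)/2\rfloor$.

**Lemma 5.2** *For $0\le h\le h_0+1$ and $\eta\in(0,1/2)$, there are $\nu\in(0,\eta]$ and $M$, independent of $R$, such that the following holds when $R$ and $d/(k^{q-1}\log J)$ are large. There is a union $H$ of at most $hm$ candidates, each of size at most $\eta k$. Every word $\omega$ of depth at most $h$ has a sample with $\|Z\|\le M$ whose mean $\bar v_\omega$ satisfies:*

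(i) *$\|v_\omega^{H'}-\bar v_\omega\|\le\eta$ whenever $H'\supset H$ and $|H'\setminus H|\le\nu k$;*

(ii) *if $\omega$ has depth less than $h$ and avoids the colour $t$, then $\|B_T^\top\bar v_\omega\|\le\eta$ for all $T\subset I_t\setminus H$ with $|T|\le2\nu k$.*

*Proof* For $h=0$ the samples are deterministic and $H=\emptyset$. Suppose the claim holds for some $h\le h_0$. Apply it with a small accuracy $\eta_1\le\eta/2$, obtaining $H_1,\nu_1,M_1$. Put $\nu_2=\min\{\eta,\nu_1/(2m)\}$.

Take a word $\omega$ of depth at most $h$ and a colour $t$ that it avoids. Since $2h\le q-1$, Lemma 5.1 approximates $\psi_j=\|B_j^\top\bar v_\omega\|^2-\|\bar v_\omega\|^2/K$ within $\eta_1^2$. Add to $H_1$ the candidate formed by the $\lfloor\nu_2k\rfloor$ largest entries of $\hat\psi$ in $I_t$, or all of $I_t$ if it is smaller. Doing this for all $(\omega,t)$ defines $H$.

By (2.1), the remaining entries of $\hat\psi$ are at most $O(1/(\nu_2k))$. So for $T$ as in (ii),

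$$\|B_T^\top\bar v_\omega\|^2\le\eta_1^2+O(\nu/\nu_2)\le4\eta_1^2,\tag{5.2}$$

provided $\nu\le\nu_1/2$ is small enough. This proves (ii). Property (i) persists for the old words, because $|H'\setminus H_1|\le\nu_1k$.

A word of depth $h+1$ consists of a word $\omega$ of depth $h$, then a letter with coefficients $f$ and colour $t$, then letters of order zero. The last letters change all bounds only by a factor $O(1)$, so we omit them.

Let $Z$ belong to the sample of $\omega$. By Lemma 2.2, there is a set $T_0$ of at most $\nu k$ indices outside which $\|B_j^\top Z\|\le M_2/\sqrt k$ on $I_t$, where $M_2$ depends on $M_1$ and $\nu$. Restrict $f$ to $I_t\setminus(H\cup T_0)$ and sample it. For a unit vector $z$, the new sample satisfies

$$\mathbb E\langle z,\tilde v\rangle^2\le2\|f\|_1\sum_j|f_j|\Big(\frac{M_2^2}{k}\|B_j^\top z\|^2+\frac{M_1^2}{K^2}\Big)=O(M_1^2+M_2^2).$$

This gives the new bound $M$.

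The restricted coefficients differ from those belonging to $H'$ only on a subset of $I_t\setminus H$ of size at most $2\nu k$. By (5.2) and (i) for $\omega$, the error in (i) for the new word is $O(\eta_1+\nu)$. This is at most $\eta$ for small $\eta_1$. □

**Lemma 5.3** *For suitable $\delta$, $\delta''$ and $R$, the stable state admits a set $H$ satisfying the hypotheses of Theorem 4.2.*

*Proof* Take $H$ from Lemma 5.2 with $h=h_0+1\le q$ and $\eta=\delta$. Then $|H|\le qm\delta k\le\tau k/2$ for small $\delta$. By stability, $\|y_{H\setminus E}\|^2\le qm\delta'=\delta_0^2$.

For $1\le i\le q$, the coefficient $g_i$ is a sum of at most $m$ terms $\pm\langle c,v_\omega^H\rangle$, where $\omega$ has depth between $1$ and $q$. Cut $\omega$ at a middle letter of positive order, with coefficients $f$ and colour $t$. The two remaining words have total depth at most $q-1$, and one of them has depth at most $h_0$.

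Apply Lemma 5.1 to their samples with accuracy $\delta$. By Lemma 5.2(i), the term equals, up to sign,

$$\sum_{j\in I_t\setminus H}f_j\hat\psi_j+O(\delta).\tag{5.3}$$

By (2.1), there is a level $b=O(1/(\nu k))$ that at most $\nu k$ of the $|\hat\psi_j|$ exceed. Apply Lemma 5.2(ii) to the word of depth at most $h_0$. By Cauchy–Schwarz, the entries above $b$ and outside $H$ have total absolute value $O(\delta)$.

Also by (2.1), $\|\hat\psi\|_{(rk)}\le O(\sqrt r)+r\delta<2r\delta$ for some integer $r=O(\delta^{-2})$. So fewer than $rk$ entries exceed $2\delta/k$ in absolute value. If $R\ge r$, then all sets $T=\{j\in I_t:\pm\hat\psi_j>\lambda\}$ with $\lambda\ge2\delta/k$ are candidates.

For such a set $T$, append $T$ and the candidates forming $H$ to $\mathcal T$, and let $w'$ be the new true density. Then $T\setminus H$ is a union of new classes. On each of them, $f$ is $1_S-w$ times a constant in $[0,1]$. By stability,

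$$\Big|\sum_{j\in T\setminus H}f_j\Big|\le\sqrt{|T|}\,\|w'-w\|\le k\sqrt{r\delta''}.$$

Write the sum in (5.3) as an integral over the levels $\lambda$. Levels below $2\delta/k$ and above $b$ contribute $O(\delta)$. The others contribute $O(\sqrt{r\delta''}/\nu)$, which is $O(\delta)$ for small $\delta''$. Hence $|g_i|=O(\delta)\le\delta_0$ for small $\delta$. □

**Theorem 5.4** *For every $q\ge1$ and $\varepsilon\in(0,1)$ there is $C$ with the following property. Suppose*

$$(\gamma_q+\varepsilon)kd\le p\le kd/\varepsilon,\qquad d\ge Ck^{q-1}\log J.$$

*With probability at least $1-Ce^{-p/C}$ over $B$, for every $c\in\mathbb R^p$, Algorithm 1 uses at most $(Jp)^C$ operations, and for every $k$-sparse $y$ its output contains a vector $\hat y$ with*

$$\|\hat y-y\|\le\varepsilon\|y\|+C\|c-By\|.$$

*Proof* The case $k<L$ follows from Lemma 2.1. If $\|c-By\|\ge\delta_0\|c\|$, then $\|y\|=O(\|c-By\|)$ and $\hat y=0$ works. Otherwise the preceding analysis applies. By Lemma 5.3 and Theorem 4.2, the stable state gives relative error at most $C(q,\varepsilon)\sqrt{\delta_0}$. Choose $\delta_0$ to make this at most $\varepsilon$. □

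**Theorem 5.5** *Suppose in addition that $p\ge(2+\varepsilon)kd$, and enlarge $C$ if necessary. There is a deterministic iteration, with $(Jp)^C$ operations per step, such that with probability at least $1-Ce^{-p/C}$ over $B$, for all $k$-sparse $y$ and all $e$, its iterates on the input $c=By+e$ satisfy*

$$\|y^n-y\|\le2^{-n}\|y\|+C\|e\|.$$

*Proof* Put $\varepsilon_1=\varepsilon/10$ and $y^0=0$. Given the $k$-sparse vector $y^n$, let $z$ run over its truncations to the $i$ largest groups, $0\le i\le k$. Apply Algorithm 1 to $c-Bz$ with sparsity $\lfloor(1+\varepsilon_1)k\rfloor$ and accuracy $\varepsilon_2\le\varepsilon/2$. For each output $\hat y$, keep the $k$ largest groups of $z+\hat y$. Among these vectors, let $y^{n+1}$ be one with least residual.

Let $\rho=\|y^n-y\|$. One truncation $z$ keeps exactly the nonzero groups of norm at least $\rho/\sqrt{\varepsilon_1k}$. At most $\varepsilon_1k$ of these lie outside the support of $y$. So $y-z$ has the required sparsity, and $\|y-z\|\le(1+\varepsilon_1^{-1/2})\rho$. Theorem 5.4 therefore applies to $y-z$.

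Keeping the $k$ largest groups at most doubles the error. By Lemma 2.1 for sets of size $2k$, selecting the least residual multiplies the error by a constant depending only on $\varepsilon$, and adds a multiple of $\|e\|$. For small $\varepsilon_2$ we obtain $\|y^{n+1}-y\|\le\rho/2+C\|e\|$, and the claim follows by induction. □

**Remark 5.6** By the grouping in Section 1, Theorems 5.4 and 5.5 cover the Gaussian model behind (1.1) on the class $\|x\|_0+\|y\|_{2,0}\le k$. Theorem 3.4 applies to that model with $x=0$.

## 6 Conclusion

For $k^{q-1}\log J\ll d\le k^{q-\delta}$ and $J\ge k^2$, we gave a polynomial-time algorithm and a low-degree lower bound that meet at $p=\gamma_qkd$. Both come from one question: whether the first $q$ moments of the Marchenko–Pastur law can be reproduced without its atom at zero.

The exponent of the running time is a large constant, so the algorithm locates the boundary of tractability and is not proposed as a practical method. The thresholds for $J\ll k^2$ and the transitions at $d\approx k^q$ are not determined here.
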